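\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\dimh}{\dim_{\mathrm H}}
\newcommand{\Dim}{\operatorname{Dim}}
\newcommand{\cdim}{\operatorname{cdim}}
\newcommand{\cDim}{\operatorname{cDim}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\upto}{\upharpoonright}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{definition}{Definition}

\title{Supergales without nice covers:\\ Hausdorff dimension, partitions and metric order}
\author{Claude}
\date{Autonomous unpublished manuscript}

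\begin{document}
\maketitle

\begin{abstract}
Mayordomo characterized Hausdorff dimension by supergales in metric spaces that have a nice cover. We show that a supergale characterization exists in every metric space if the cells on which bets are placed may overlap. Our main results concern betting on nested Borel partitions, where each point has a single expansion, as in Cantor space.

If a space is a countable union of sets of metric order zero, then supergales on one sequence of partitions give the Hausdorff dimension of all its subsets. For closed convex subsets of Banach spaces this condition is also necessary. For metric order $\alpha<\infty$ we construct partitions that assign at most $(1+\alpha)(s+\alpha)$ to every set of dimension $s$, and we prove that the coefficient $1+\alpha$ of $s$ is optimal.

We also characterize the algorithmic dimension of Lutz, Lutz and Mayordomo, for the canonical gauge, by constructive supergales. Overlapping cells achieve this in every separable space. Partitions achieve it in computable, effectively totally bounded spaces of metric order zero.
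\end{abstract}

\section{Introduction}

Lutz \cite{DCC,DISS} showed that Hausdorff dimension in Cantor space measures how well a gambler can predict the successive bits of a point, and he obtained effective dimensions by restricting the gambler. Mayordomo \cite{May} carried the characterization over to metric spaces with a \emph{nice cover}. This is a layered, finitely branching family of cells in which, for some constant $c$, every set of diameter $\delta\in(0,1)$ is covered by $c$ cells of diameter less than $c\delta$. Lutz, Lutz and Mayordomo \cite{LLM} later defined algorithmic dimensions in all separable metric spaces through Kolmogorov complexity, and asked for a gale characterization of them.

Families of cells that give the right dimension for all sets are called \emph{faithful}. They have been studied for expansions of real numbers, both classically \cite{AILT} and through gales \cite{NPS}. Metric dyadic cubes are faithful in doubling spaces \cite{CG}. Without doubling, Mendel and Naor \cite{MN} found in every compact space a subset of almost full dimension that is bi-Lipschitz equivalent to an ultrametric space; see also Zindulka \cite{Zin}. Those theorems give a tree structure to one large subset, whereas a gale characterization needs one tree for all subsets. Miyabe's ball codes \cite{Miy} characterize dimension in $\R^n$ with no tree at all.

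In this paper we dispense with nice covers. We first show that a tree of overlapping cells is faithful in every metric space (Theorem \ref{thball}). The proof is short, because a point has many expansions and the gambler needs to win on only one of them. The main question is whether the original prediction game survives, with a single expansion for each point, fixed before the set is chosen. The cells must then form nested partitions.

Our answer is in terms of the \emph{metric order} of Kolmogorov and Tikhomirov \cite{KT}, the infimum of those $\alpha$ for which $\exp(\delta^{-\alpha})$ sets of diameter $\delta$ suffice to cover the space when $\delta$ is small. On a countable union of sets of order at most $\alpha<\infty$ we construct nested Borel partitions $T$ whose supergale dimension $\dim_T$ satisfies
\[
\dimh(A)\le\dim_T(A)\le(1+\alpha)(\dimh(A)+\alpha)
\]
for every set $A$ (Theorem \ref{thup}). For $\alpha=0$ this is an exact characterization. It applies to all spaces of finite packing dimension. It also applies to infinite-dimensional spaces such as the real analytic functions on $[0,1]$, which have no nice cover made of Borel partitions.

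We then prove a converse. A closed convex subset of a Banach space has faithful nested Borel partitions if and only if its bounded subsets have order zero (Theorem \ref{thconvex}). For each $0<\alpha<\infty$, a Hilbert cube of order $\alpha$ shows that the coefficient $1+\alpha$ cannot be lowered, whatever additive constant is allowed. The restriction to Borel cells matters: under the continuum hypothesis, every separable space has faithful nested partitions into arbitrary sets (Theorem \ref{thch}).

Finally we turn to constructive dimension. We answer the question of \cite{LLM} for the dimension $\dim(x)$, with the canonical gauge, in every separable space (Theorem \ref{thcball}). In computable, effectively totally bounded spaces of order zero, partitions characterize both $\dim(x)$ and the strong dimension $\Dim(x)$ (Theorem \ref{thcpart}).

Two tools come from the theory of sparse partitions, begun in \cite{JLNRS}. The first is clustering by random shifts, due to Miller, Peng and Xu \cite{MPX}, as analyzed at a single scale by Filtser \cite{Fil}; hierarchies for finite graphs are built in \cite{Bus}. We use independent shifts in each cell and control all scales by a branching process. The second is a Brunn--Minkowski bound for partitions of finite-dimensional spaces \cite{Fil,VDPRV}. Most of our lower bound consists in turning this single-scale obstruction into a set that is hard to cover at every scale.

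\section{Preliminaries}

Throughout, $(X,\rho)$ is a nonempty metric space, $B(x,r)$ is an open ball, Banach spaces are real, and logarithms are to base 2. We write $H^s$ and $\dimh$ for Hausdorff measure and dimension \cite{Falc}. For $s>0$, $H^s(A)=0$ exactly when $A$ has countable covers $(E_j)$ with $\sum_j\diam(E_j)^s$ arbitrarily small. Every set is contained in a Borel set of the same dimension.

\begin{definition}
Let $N(X,\delta)$ be the least number of sets of diameter at most $\delta$ that cover $X$. The \emph{metric order} of $X$ is
\[
\ord(X)=\limsup_{\delta\to0}\frac{\log\log(N(X,\delta)+1)}{\log(1/\delta)}\in[0,\infty].
\]
\end{definition}

The order of a set does not increase on passing to a subset or to the closure. We will use the standard fact that a ball of radius $R$ in an $n$-dimensional normed space is covered by at most $(1+2R/r)^n$ closed balls of radius $r$.

The empty string is $\lambda$, the prefix relation is $\sqsubseteq$, and $\pi\upto n$ is the prefix of $\pi$ of length $n$. Prefix Kolmogorov complexity is denoted by $\K$.

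\section{Supergale characterizations of dimension}

\subsection{Cell trees}

\begin{definition}
A \emph{cell tree} on $X$ is a nonempty prefix-closed set $T$ of finite strings over some alphabet, with a \emph{cell} $U_w\subseteq X$ and a \emph{size} $\ell(w)\in(0,\infty)$ for each $w\in T$, such that
\[
U_\lambda=X,\qquad U_w=\bigcup_{wa\in T}U_{wa},\qquad \diam(U_w)\le\ell(w)\ \text{ for }w\ne\lambda .
\]
Cells may be empty. An \emph{address} of $x$ is an infinite path $\pi$ in $T$ with $x\in U_{\pi\upto n}$ for all $n$. A \emph{filtration} is a countable cell tree in which sibling cells are disjoint. It is \emph{Borel} if its cells are Borel sets.
\end{definition}

In a filtration each point $x$ has exactly one address, written $\pi_x$.

\begin{definition}
For $s>0$, an \emph{$s$-supergale} on $T$ is a function $d:T\to[0,\infty)$ with
\[
d(w)\,\ell(w)^s\ge\sum_{wa\in T}d(wa)\,\ell(wa)^s\qquad(w\in T).
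\]
It \emph{succeeds} on $A\subseteq X$ if each $x\in A$ has an address $\pi$ with $\limsup_n d(\pi\upto n)=\infty$. Let $\dim_T(A)$ be the infimum of those $s$ for which some $s$-supergale succeeds on $A$. We call $T$ \emph{faithful} if $\dim_T(A)=\dimh(A)$ for all $A\subseteq X$.
\end{definition}

The inequality in \cite{May} has $\ell(w)=\diam(U_w)$. If we lower sizes to diameters, where these are positive, and keep $d(w)\ell(w)^s$ fixed, then $d$ only increases. So the upper bounds of this section hold for that choice too. The lower bounds hold for every choice of sizes.

We begin with the usual translation between supergales and covers \cite{DCC,May}.

\begin{property}\label{pcover}
If a $t$-supergale on a cell tree $T$ succeeds on $A$, then for every $\eta>0$ there is a countable $W\subseteq T\setminus\{\lambda\}$ with
\[
A\subseteq\bigcup_{w\in W}U_w,\qquad\sum_{w\in W}\ell(w)^t<\eta .
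\]
In particular $\dimh(A)\le\dim_T(A)$. If $T$ is a filtration and such a $W$ exists for every $\eta$, then some $t$-supergale succeeds on $A$.
\end{property}

\begin{proof}
For $C>d(\lambda)$ let $W$ consist of the prefix-minimal strings with $d(w)>C$. Their cells cover $A$. Induction on depth, applied to the finite subsets of $W$, gives $\sum_{w\in W} d(w)\ell(w)^t\le d(\lambda)\ell(\lambda)^t$. Hence $W$ is countable and $\sum_{w\in W}\ell(w)^t\le d(\lambda)\ell(\lambda)^t/C$.

For the converse take $W_k$ for $\eta=4^{-k}$, and define the $t$-supergale
\[
d(w)=\ell(w)^{-t}\sum_{k\ge1}2^k\sum_{v\in W_k,\ w\sqsubseteq v}\ell(v)^t .
\]
It is at least $2^k$ on $W_k$, and the address of a point of $A$ meets every $W_k$.
\end{proof}

\begin{definition}
Let $D$ be dense in $X$. The \emph{ball tree} over $D$ consists of all finite strings $w=q_1\cdots q_n$ over $D$, with $U_w=\bigcap_{i\le n}B(q_i,2^{-i})$ and $\ell(w)=2^{1-n}$.
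\end{definition}

\begin{theorem}\label{thball}
In every metric space, the ball tree over any dense set is faithful.
\end{theorem}

\begin{proof}
Let $\dimh(A)<s<t$. There are balls $B(q_j,2^{-n_j})$ with $q_j\in D$ and $\sum_j2^{-sn_j}<\infty$ such that each point of $A$ lies in infinitely many of them. Let $D_0\subseteq D$ be countable and contain all $q_j$; take $D_0=D$ if $D$ is countable. Choose summable weights $c_v>0$ for $v\in D_0^*$.

For each pair $(v,j)$ with $n_j>|v|$, put mass $c_v2^{-sn_j}$ on the string $w(v,j)$ formed by $v$ and $n_j-|v|$ copies of $q_j$. Let $d(w)\ell(w)^t$ be the total mass on $w$ and its extensions. Then $d$ is a $t$-supergale with $d(w(v,j))\ge c_v2^{(t-s)n_j-t}$. The cell of $w(v,j)$ is $U_v\cap B(q_j,2^{-n_j})$. Since $n_j\to\infty$, we obtain:
\begin{itemize}
\item[$(*)$] if $v\in D_0^*$, $x\in A\cap U_v$ and $C>0$, then some proper extension $w\in D_0^*$ of $v$ has $x\in U_w$ and $d(w)>C$.
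\end{itemize}
Repeated use of $(*)$ gives an address of $x$ on which $d$ is unbounded. Thus $\dim_T(A)\le t$, and Property \ref{pcover} gives the other inequality.
\end{proof}

\subsection{Characterization by partitions}

\begin{theorem}[Supergale characterization by partitions]\label{thup}
Let $0\le\alpha<\infty$, and let $X$ be a countable union of sets of metric order at most $\alpha$. Then $X$ has a Borel filtration $T$ such that, for every $A\subseteq X$,
\[
\dimh(A)\le\dim_T(A)\le(1+\alpha)(\dimh(A)+\alpha).
\]
In particular $T$ is faithful if $\alpha=0$.
\end{theorem}

The following property takes the place of the $c$-cover condition of \cite{May}.

\begin{property}\label{psparse}
Let $\ord(X)\le\alpha<\infty$. There are a Borel filtration of $X$, with finite levels and $\ell(w)=2^{2-|w|}$, and positive integers $m_n,L_n$ with
\[
n\le m_n\le(1+\alpha+o(1))n,\qquad\log L_n\le(\alpha(1+\alpha)+o(1))n,
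\]
such that every set of diameter at most $2^{-m_n}$ meets at most $L_n$ cells of level $n$.
\end{property}

\begin{proof}
For $n\ge1$ choose a linearly ordered set $F_n\subseteq X$ with $|F_n|\le N(X,2^{-n-2})$ such that every point is within $2^{-n}$ of $F_n$. Put $f_n=\lceil\log|F_n|\rceil$ and
\begin{gather*}
p_n=\frac1{20n^2},\qquad h_n=20n^2(n+2+f_1+\dots+f_n),\qquad\delta_n=\frac{2^{-n}}{h_n},\\
m_n=n+1+\lceil\log h_n\rceil,\qquad L_n=3(n+3+f_{m_n}).
\end{gather*}
Since $f_n\le2^{(\alpha+o(1))n}$, the numbers $m_n$ and $L_n$ obey the stated bounds. Also $\delta_n$ decreases and $2^{-m_n}\le\delta_n/2$.

Level $n$ of $T$ is $F_1\times\dots\times F_n$. Give each string $w$ of length $n\ge1$ an independent random shift $\xi_w\in\{0,1,\dots\}$ with $\Pr(\xi_w\ge k)=(1-p_n)^k$. For $|v|=n-1$, assign $x\in U_v$ to $U_{vq}$, where $q$ is the first element of $F_n$ that maximizes the score
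\[
\xi_{vq}-\rho(x,q)/\delta_n .
\]
This defines nested Borel partitions.

The probability that some shift at level $n$ exceeds $h_n$ is at most
\begin{equation}\label{ebad1}
2^{f_1+\dots+f_n}(1-p_n)^{h_n}\le2^{-n-2}.
\end{equation}
Suppose that none does, and let $x\in U_{vq}$. Comparing $q$ with a nearest point of $F_n$ gives
\begin{equation}\label{ecenter}
\rho(x,q)\le2^{-n}+h_n\delta_n=2^{1-n}.
\end{equation}
So the cells of level $n$ have diameter at most $2^{2-n}$.

We next list the cells that can come near a given $z\in X$. For $i\ge1$ and $q\in F_i$, fix a nonrandom integer $a_i(z,q)$ within $1$ of $\rho(z,q)/\delta_i$. For $|v|=i-1$ put $Y_{vq}=\xi_{vq}-a_i(z,q)$ and
\[
\cC_v(z)=\{q\in F_i:\ Y_{vq}\ge\max_{q'\in F_i}Y_{vq'}-4\}.
\]
Let $\Lambda_n(z)$ be the set of strings $q_1\cdots q_n$ with $q_i\in\cC_{q_1\cdots q_{i-1}}(z)$ for all $i\le n$. If $\rho(x,z)\le\delta_n$, then at each level $i\le n$ every score of $x$ is within $2$ of the corresponding $Y_{vq}$. Therefore
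\begin{equation}\label{elist}
\rho(x,z)\le\delta_n\quad\Longrightarrow\quad\pi_x\upto n\in\Lambda_n(z).
\end{equation}

\begin{claim}\label{cbranch}
For all $n$ and $z$, $\ \E\,(4/3)^{|\Lambda_n(z)|}\le2$.
\end{claim}

\begin{proof}[Proof of Claim \ref{cbranch}]
Let $|v|=i-1$ and $\theta_i=5p_i=1/(4i^2)$. We first show that
\begin{equation}\label{etail}
\Pr(|\cC_v(z)|>k)\le\theta_i^k\qquad(k\ge0).
\end{equation}
We may assume $1\le k<|F_i|$. Rank the elements $q\in F_i$ by decreasing $Y_{vq}$, breaking ties by the order of $F_i$. Condition on the set $S$ of the top $k$ elements and on all values $Y_{vq}$ with $q\notin S$, and let $y$ be the largest of those values. The variables $Y_{vq}$ with $q\in S$ remain independent, and each is conditioned either on $Y_{vq}\ge y$ or on $Y_{vq}\ge y+1$. By memorylessness, each is at most $y+4$ with probability at most $1-(1-p_i)^5\le\theta_i$. The event $|\cC_v(z)|>k$ requires this of all $k$ variables, which proves \eqref{etail}.

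Thus $|\cC_v(z)|$ is stochastically dominated by a geometric variable on $\{1,2,\dots\}$, and for $1\le u\le2$,
\[
\E\,u^{|\cC_v(z)|}\le g_i(u):=\frac{(1-\theta_i)u}{1-\theta_iu},
\qquad\text{where}\quad 1-\frac1{g_i(u)}=\frac{1-1/u}{1-\theta_i}.
\]
Define $u_i$ by $1-1/u_i=\frac12\prod_{j=1}^i(1-\theta_j)$. Then $u_0=2$ and $g_i(u_i)=u_{i-1}$. Since $\sum_j\theta_j<1/2$, we have $4/3\le u_i\le2$.

Now $|\Lambda_i(z)|$ is the sum of $|\cC_v(z)|$ over $v\in\Lambda_{i-1}(z)$. The sets $\cC_v(z)$ with $|v|=i-1$ are independent of one another and of $\Lambda_{i-1}(z)$. Hence
\[
\E\,u_i^{|\Lambda_i(z)|}\le\E\,u_{i-1}^{|\Lambda_{i-1}(z)|}\le\dots\le u_0=2.\qedhere
\]
\end{proof}

By Markov's inequality and $(4/3)^3>2$, the probability that $|\Lambda_n(z)|>L_n$ for some $z\in F_{m_n}$ is at most
\begin{equation}\label{ebad2}
2^{f_{m_n}}\cdot2\cdot(4/3)^{-L_n}\le2^{-n-2}.
\end{equation}
Say that level $n$ \emph{fails} if the event in \eqref{ebad1} or the event in \eqref{ebad2} occurs. With probability at least $1/2$ no level fails, and we fix such shifts. A set of diameter at most $2^{-m_n}$ lies within $2\cdot2^{-m_n}\le\delta_n$ of a single $z\in F_{m_n}$. By \eqref{elist} it meets at most $L_n$ cells of level $n$.
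\end{proof}

\begin{proof}[Proof of Theorem \ref{thup}]
Suppose first that $\ord(X)\le\alpha$, and take the filtration of Property \ref{psparse}. Let $s>\dimh(A)$ and $t>(1+\alpha)(s+\alpha)$. Choose $a>1+\alpha$ and $b>\alpha(1+\alpha)$ with $t\ge as+b$.

Cover $A$ by sets $E_j$ with $\diam(E_j)\le2^{-r_j}$ and $\sum_j2^{-sr_j}<\eta$. When $\eta$ is small all $r_j$ are large, so $n_j=\lfloor r_j/a\rfloor$ satisfies $m_{n_j}\le r_j$ and $L_{n_j}\le2^{bn_j}$. The sum of $\ell(w)^t$ over the cells of level $n_j$ that meet $E_j$ is then at most
\[
4^t2^{(b-t)n_j}\le4^t2^{-asn_j}\le4^t2^{as}2^{-sr_j}.
\]
So $A$ has covers by cells with arbitrarily small $\sum\ell(w)^t$, and Property \ref{pcover} applies.

In general, taking closures and then differences, we write $X$ as a countable disjoint union of nonempty Borel sets $X_i$ of order at most $\alpha$. These sets are bounded. Make them the cells of level one, and attach below each its own filtration. Covers of the sets $A\cap X_i$ with sums below $\eta2^{-i}$, $i\ge1$, combine into a cover of $A$ with sum below $\eta$.
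\end{proof}

\begin{example}
A space of finite packing dimension is a countable union of sets of finite upper box dimension \cite[Lemma 2.3]{LLM}. These sets have order zero. So the space has a faithful Borel filtration, with no doubling assumption.
\end{example}

\begin{example}\label{exsmooth}
Given positive numbers $M_0,M_1,\dots$, consider the smooth functions on $[0,1]$ with $\|f^{(k)}\|_\infty\le M_k$ for all $k$, under the uniform metric. This set $X$ satisfies $\log N(X,\delta)=O(\delta^{-1/k})$ for every $k\ge1$ \cite{KT}, so it has order zero. The space of all real analytic functions on $[0,1]$ is the union over $j\ge1$ of the sets with $M_k=j^{k+1}k!$. It therefore has a faithful Borel filtration. The function spaces treated in \cite{May}, the polynomials of bounded degree, are finite-dimensional subspaces of it.
\end{example}

\subsection{A converse for convex sets}

Our obstruction starts from a volume argument of \cite{Fil,VDPRV}, which we need in the following form.

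\begin{property}\label{pvolume}
Let $S$ be a subset of a closed ball $B$ of radius $R$ in an $n$-dimensional normed space. Suppose that $S$ is partitioned into countably many Borel pieces of diameter at most $\Delta$, and that each subset of $S$ of diameter at most $\delta$ meets at most $L$ pieces. Then
\[
\frac{\vol(S)}{\vol(B)}\le L\left(\frac{1+\delta/(2R)}{1+\delta/(2\Delta)}\right)^n .
\]
If $\Delta=R/4$ and $\delta\le R$, the right side is at most $Le^{-n\delta/(2R)}$.
\end{property}

\begin{proof}
A nonempty piece $S_i$ lies in a closed ball of radius $\Delta$. By the Brunn--Minkowski inequality, its open $\delta/2$-neighborhood has volume at least $(1+\delta/(2\Delta))^n\vol(S_i)$. These neighborhoods lie in a ball of radius $R+\delta/2$, and no point belongs to more than $L$ of them. Summing gives the first bound. For the second, use $(1+u/2)/(1+2u)\le1-u/2$ for $0\le u\le1$.
\end{proof}

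This already shows that an infinite-dimensional convex set, such as those of Example \ref{exsmooth}, has no nice cover whose layers are Borel partitions. Indeed, the maximal cells of diameter less than $c\delta$ would partition it, and each set of diameter at most $\delta$ would meet at most $c$ of them. Restricting to an $n$-dimensional ball and letting $\delta\to0$ would give $(1+1/(2c))^n\le c$ for every $n$. To rule out faithfulness we need to know how large these balls are.

\begin{definition}
Let $X$ be a nonempty bounded convex subset of a Banach space. Let $b(r)$ be the supremum of the dimensions of finite-dimensional subspaces $E$ such that $X$ contains a translate of $\{y\in E:\|y\|\le r\}$. Put
\[
\beta(X)=\limsup_{r\to0}\frac{\log(b(r)+1)}{\log(1/r)}\in[0,\infty].
\]
\end{definition}

\begin{theorem}\label{thlow}
Let $X$ be a bounded closed convex subset of a Banach space with $\beta=\beta(X)>0$, and let $T$ be any Borel filtration of $X$. For every $s>0$ there is a $\sigma$-compact $A\subseteq X$ with
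\[
\dimh(A)\le s,\qquad\dim_T(A)\ge(1+\beta)s .
\]
If $\beta=\infty$, there is a $\sigma$-compact $A\subseteq X$ with $\dimh(A)=0$ and $\dim_T(A)=\infty$.
\end{theorem}

\begin{proof}
We repeatedly concentrate a measure on few small sets while keeping the measure of every cell small.

We first build a reference measure. Take positive reals $\sigma_k$ increasing strictly to $\beta$. By the definition of $\beta$ we can choose, for $k=1,2,\dots$, a closed ball in $X$ with center $c_k$, dimension $n_k$ and radius $2^kR_k$, such that
\[
R_1\le\tfrac12,\qquad R_{k+1}\le R_k^{k+1},\qquad n_{k+1}\ge2n_k,\qquad n_k\ge R_k^{-\sigma_k}.
\]
Let $Z_k$ be independent random vectors such that $c_k+2^kZ_k$ is uniform on the $k$th ball. Let $\nu$ be the law of $\sum_k(2^{-k}c_k+Z_k)$. Since $X$ is bounded, closed and convex, the possible values of this sum form a compact set $X_0\subseteq X$. Conditioned on all $Z_j$ with $j\ne k$, the sum is uniform on an $n_k$-dimensional ball of radius $R_k$. Thus every Borel set $S$ satisfies
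\begin{equation}\label{esmall}
\nu(S)\le(\diam(S)/R_k)^{n_k}\qquad\text{for every }k.
\end{equation}

For $m\ge1$ let $\cU_m$ consist of the cells of the prefix-minimal strings $w\ne\lambda$ with $\ell(w)\le2^{-m}$. These cells are disjoint, although they need not cover $X$. For $m'\ge m$, each cell of $\cU_{m'}$ lies in a cell of $\cU_m$.

By inner regularity, for each $m$ there are finitely many disjoint compact subsets of $X_0$, of total $\nu$-measure greater than $1-2^{-m-1}$, each inside one cell of $\cU_m$ or outside all of them. Intersect their unions over all $m$. We get a compact set $Y_0$ with $\nu(Y_0)\ge1/2$ that meets only finitely many cells of each $\cU_m$, and meets each of them in a relatively clopen set.

Fix $t>0$. A \emph{stage} is a triple $(Y,\mu,C)$ in which $Y\subseteq Y_0$ is compact, $\mu$ is a probability measure on $Y$ bounded by some multiple of $\nu$, $C\ge1$, and
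\[
\mu(U)\le C2^{-mt}\qquad(m\ge1,\ U\in\cU_m).
\]
Let $\mu_0$ be $\nu$ conditioned on $Y_0$. By \eqref{esmall} with $n_k\ge t$, the triple $(Y_0,\mu_0,C_0)$ is a stage for some $C_0$.

\begin{claim}\label{cstage}
Let $(Y,\mu,C)$ be a stage, and let $s,\varepsilon>0$ with $t<(1+\beta)s$. There is a stage $(Y',\mu',C+\varepsilon)$ such that $Y'\subseteq Y$ and $Y'$ has a finite cover $(E_j)$ with $\sum_j\diam(E_j)^s<\varepsilon$.
\end{claim}

\begin{proof}[Proof of Claim \ref{cstage}]
Fix $\Gamma$ with $\mu\le\Gamma\nu$, and $0<\sigma<\beta$ with $t<(1+\sigma)s$. We take $k$ large, and all asymptotic notation refers to $k\to\infty$. Write $n=n_k$ and $R=R_k$. Let $M$ be the integer with $R/8<2^{-M}\le R/4$, and put
\[
\delta=R^{1+\sigma},\qquad\tau=\delta^{4n},\qquad L=\lceil\delta^{-10t}\rceil,\qquad J=\lceil2^{Mt+1}\rceil .
\]

\emph{Step 1: most small neighborhoods are spread over many cells.}
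We have $\sum_{j>k}R_j\le2R^{k+1}\le\delta/4$. The sum $Z_1+\dots+Z_k$ ranges in the unit ball of a space of dimension at most $2n$. Hence $Y$ splits into at most $(1+8/\delta)^{2n}\le\delta^{-3n}$ nonempty Borel sets $Q$ of diameter at most $\delta$. Let $Q^+$ be the set of points of $Y$ at distance at most $\delta$ from $Q$. It is compact and has diameter at most $3\delta$.

Call $Q$ \emph{good} if there is a probability measure $\kappa_Q$ on $Q^+$ with
\[
\kappa_Q\le\mu/\tau,\qquad\kappa_Q(U)\le1/L\quad(U\in\cU_M),
\]
and \emph{bad} otherwise. Let $Q$ be bad, and call $U\in\cU_M$ \emph{heavy} for $Q$ if $\mu(U\cap Q^+)\ge\tau/L$. There are fewer than $L$ heavy cells, since otherwise the average of the normalized restrictions of $\mu$ to $L$ of the sets $U\cap Q^+$ would serve as $\kappa_Q$. Let $V_Q$ be $Q^+$ with its heavy cells removed. Then $\mu(V_Q)<\tau$, since otherwise the normalized restriction of $\mu$ to $V_Q$ would serve.

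Let $S$ be the union of the bad sets $Q$, with all the sets $V_Q$ removed. A subset of $S$ of diameter at most $\delta$ that meets a bad $Q$ lies in $Q^+\setminus V_Q$, so it is covered by the heavy cells for $Q$. Thus the cells of $\cU_M$ partition $S$, and each such subset meets fewer than $L$ of them. Condition on all $Z_j$ with $j\ne k$ and apply Property \ref{pvolume}. This gives $\nu(S)\le L\exp(-nR^\sigma/2)$. The union of the bad sets therefore has $\mu$-measure at most
\[
\delta^{-3n}\tau+\Gamma L\exp(-nR^{\sigma}/2)=o(1).
\]
Here we used that $L$ is polynomial in $1/R$, while $nR^\sigma\ge R^{\sigma-\sigma_k}$ eventually exceeds a fixed positive power of $1/R$.

\emph{Step 2: sampling.}
Let $\bar\mu$ be $\mu$ conditioned on the union of the good sets. Then $\bar\mu\le2\Gamma\nu$, and $\bar\mu$ is within $o(1)$ of $\mu$ in total variation. Sample $z_1,\dots,z_J$ independently from $\bar\mu$, let $Q_j$ be the good set containing $z_j$, and put
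\[
Y'=\bigcup_{j\le J}Q_j^+,\qquad\mu'=\frac1J\sum_{j\le J}\kappa_{Q_j}.
\]
Then $\mu'\le(\Gamma/\tau)\nu$, and
\[
\sum_j\diam(Q_j^+)^s\le J(3\delta)^s=O(R^{(1+\sigma)s-t})=o(1).
\]
It remains to bound $\mu'(U)$ for $U\in\cU_m$. We treat three ranges of $m$.

\emph{Step 3: small cells.}
Let $m\ge M$. Then $U$ lies in a cell of $\cU_M$, so $\mu'(U)\le1/L\le\delta^{10t}$. This is at most $2^{-mt}$ if $2^{-m}\ge\delta^{10}$. If instead $2^{-m}<\delta^{10}$, then \eqref{esmall} gives
\[
\mu'(U)\le\Gamma\delta^{-4n}(2^{-m}/R)^n\le\Gamma(2^{-m}\delta^{-5})^n\le\Gamma2^{-mn/2}\le2^{-mt},
\]
uniformly in $m$ once $k$ is large. These bounds hold for every sample.

\emph{Step 4: intermediate cells.}
Apply \eqref{esmall} with one fixed index whose dimension is at least $2t+1$. We get a constant $C'$, independent of $k$ and $m$, such that every closed ball of radius $5\cdot2^{-m}$ has $\bar\mu$-measure at most $C'2^{-m(2t+1)}$. Fix $m_0\ge1$, independent of $k$, with $2C'2^{-m_0}\le1/2$.

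Let $m_0<m<M$, and let $P_m$ count the ordered pairs $i\ne j$ with $\|z_i-z_j\|\le5\cdot2^{-m}$. Then $\E P_m\le J^2C'2^{-m(2t+1)}$. Suppose that $\mu'(U)>2^{-mt}$ for some $U\in\cU_m$. Then $Q_j^+$ meets $U$ for more than $J2^{-mt}\ge2$ indices $j$. The corresponding points $z_j$ are pairwise within $2^{-m}+4\delta\le5\cdot2^{-m}$, so $P_m\ge J^22^{-2mt}/2$. By Markov's inequality this has probability at most $2C'2^{-m}$. Summing over $m$, we see that with probability at least $1/2$ all cells in this range satisfy $\mu'(U)\le2^{-mt}$.

\emph{Step 5: large cells.}
Only finitely many cells of $\cU_1,\dots,\cU_{m_0}$ meet $Y_0$, and their traces on the compact set $Y_0$ are clopen. For large $k$, each $Q^+$ is therefore inside or disjoint from each such cell $U$. So $\mu'(U)$ is the proportion of the $z_j$ that lie in $U$. It has mean $\mu(U)+o(1)$ and variance at most $1/J=o(1)$. With probability $1-o(1)$, all these cells satisfy $\mu'(U)\le\mu(U)+\varepsilon2^{-m_0t}$.

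For large $k$ some sample satisfies the conclusions of Steps 4 and 5, and it gives the required stage.
\end{proof}

Let $t<(1+\beta)s$. Applying the claim with $\varepsilon=2^{-i}$ for $i=1,2,\dots$ gives stages $(Y_i,\mu_i,C_i)$ with $Y_i$ decreasing and $C_i\le C_0+1$. The compact set $A_t=\bigcap_iY_i$ has $H^s(A_t)=0$.

Suppose that $\dim_T(A_t)<t$. By Property \ref{pcover}, $A_t$ is covered by cells $U_w$, $w\in W$, with all $\ell(w)\le1/2$ and with $\sum_{w\in W}\ell(w)^t$ as small as we wish. Enlarge each $U_w$ to a cell of $\cU_m$, where $2^{-m-1}<\ell(w)\le2^{-m}$. The enlarged cells have relatively open traces on $Y_0$, so by compactness they cover some $Y_i$. Hence
\[
1=\mu_i(Y_i)\le(C_0+1)\,2^t\sum_{w\in W}\ell(w)^t,
\]
a contradiction. So $\dim_T(A_t)\ge t$, and we let $A$ be the union of the $A_t$ over positive rationals $t<(1+\beta)s$.

If $\beta=\infty$, then for any $t$ we may use $s=1/i$ in the $i$th application of the claim. This makes $\dimh(A_t)=0$, and we take the union over all positive integers $t$.
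\end{proof}

\begin{example}\label{excube}
For $0<\alpha<\infty$ let
\[
X=\{x\in c_0:\ |x_i|\le i^{-1/\alpha}\text{ for all }i\ge1\},
\]
with the supremum norm. Then $b(r)\ge\lfloor r^{-\alpha}\rfloor$ and $N(X,\delta)\le\lceil2/\delta\rceil^{(2/\delta)^\alpha}$. Comparing volumes gives $N(X,r/2)\ge2^{b(r)}$. Hence $\ord(X)=\beta(X)=\alpha$. By Theorem \ref{thlow}, if a Borel filtration of $X$ satisfies $\dim_T(A)\le a\dimh(A)+a'$ for all $A$, with constants $a,a'>0$, then $a\ge1+\alpha$. So the coefficient in Theorem \ref{thup} is optimal, and no positive bound on the order guarantees a faithful Borel filtration.
\end{example}

To pass from $\beta$ to the order in general, we use an elementary estimate in the spirit of the width inequalities of Mityagin and Henkin \cite{MH}.

\begin{property}\label{pwidth}
If $X$ is a bounded convex subset of a Banach space and $\beta(X)=0$, then $\ord(X)=0$.
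\end{property}

\begin{proof}
We may assume that $X$ contains $0$ and lies in the unit ball. Fix $0<\varepsilon\le1$, let $r$ be small, and put $n=\lceil r^{-\varepsilon}\rceil$. For as long as possible, choose $x_i\in X$ at distance more than $r$ from the span of $x_1,\dots,x_{i-1}$.

Suppose that we obtain $2n$ points. By the Hahn--Banach theorem there are functionals $\varphi_i$ of norm one with $\varphi_i(x_i)>r$ and $\varphi_i(x_j)=0$ for $j<i$. The matrix $G=(\varphi_i(x_j))$ is triangular, with entries in $[-1,1]$. Its singular values are at most $2n$ and their product is at least $r^{2n}$, so the $n$th largest is at least $r^2/(2n)$. Hence, for all $a$ in some $n$-dimensional subspace of $\R^{2n}$,
\[
\Big\|\sum_ja_jx_j\Big\|\ge\|Ga\|_\infty\ge\frac{r^2}{4n^2}\|a\|_\infty .
\]
By convexity, $\sum_j(\frac1{4n}+a_j)x_j\in X$ whenever $\|a\|_\infty\le1/(4n)$. So $X$ contains an $n$-dimensional ball of radius $r^2/(16n^3)\ge r^6$. This gives $b(r^6)\ge r^{-\varepsilon}$, which fails for all small $r$ because $\beta(X)=0$.

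Thus $X$ lies within $r$ of a ball of radius $2$ in a subspace of dimension less than $2n$. It follows that $N(X,4r)\le(1+4/r)^{2n}$, so $\ord(X)\le\varepsilon$.
\end{proof}

\begin{theorem}\label{thconvex}
For a nonempty closed convex subset $X$ of a Banach space, the following are equivalent.
\begin{enumerate}
\item $X$ has a faithful Borel filtration.
\item Every nonempty bounded subset of $X$ has metric order zero.
\item $X$ is a countable union of sets of metric order zero.
\end{enumerate}
In particular, a Banach space has a faithful Borel filtration if and only if it is finite-dimensional.
\end{theorem}

\begin{proof}
Clearly 2 implies 3, and 3 implies 1 by Theorem \ref{thup}. If 2 fails, the intersection $X'$ of $X$ with some closed ball has positive order. Then $\beta(X')>0$ by Property \ref{pwidth}. A Borel filtration of $X$ restricts to one of $X'$ with the same sizes, supergales and addresses. By Theorem \ref{thlow} it is not faithful.
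\end{proof}

The next theorem shows that the last two theorems cannot be proved in ZFC for arbitrary cells.

\begin{theorem}\label{thch}
Under the continuum hypothesis, every separable metric space has a faithful filtration, not necessarily Borel.
\end{theorem}

\begin{proof}
Take the ball tree over a countable dense set. For each rational $t>0$, list the Borel sets of dimension less than $t$ as $A_{t,\zeta}$, $\zeta<\omega_1$, allowing repetitions. Let $d_{t,\zeta}$ be a $t$-supergale that satisfies $(*)$ for $A_{t,\zeta}$. For $x\in X$ let $\zeta(t,x)$ be the least $\zeta$ with $x\in A_{t,\zeta}$.

Apply $(*)$ in turn for the countably many pairs $(t,C)$ with $C$ a positive integer. This gives a single address $\pi_x$ on which every $d_{t,\zeta(t,x)}$ is unbounded. The sets $\{x:w\sqsubseteq\pi_x\}\subseteq U_w$ form a filtration with the same tree and sizes.

If $\dimh(A)<t$, then $A\subseteq A_{t,\zeta}$ for some $\zeta$, so $\zeta(t,x)\le\zeta$ for all $x\in A$. Add the countably many $d_{t,\zeta'}$ with $\zeta'\le\zeta$, using positive weights that keep the value at $\lambda$ finite. The sum is a $t$-supergale that succeeds on $A$ in the new filtration.
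\end{proof}

\section{Constructive dimension}

Let $X$ be separable, and fix a dense sequence $(q_i)_{i\in\N}$. Strings over this sequence are now regarded as strings of indices.

\begin{definition}[\cite{LLM}]
For $x\in X$ let $\K_r(x)=\min\{\K(i):\rho(x,q_i)<2^{-r}\}$, and put
\[
\dim(x)=\liminf_r\frac{\K_r(x)}r,\qquad\Dim(x)=\limsup_r\frac{\K_r(x)}r .
\]
\end{definition}

Plain complexity, which is used in \cite{LLM}, gives the same values. Unlike the complexity at precision $r$ in \cite{May}, these quantities do not refer to a cover.

\begin{definition}
Let $T\subseteq\N^*$ be a decidable cell tree with $\ell(w)$ a constant multiple of $2^{-|w|}$. A supergale on $T$ is \emph{constructive} if it is lower semicomputable. Define $\cdim_T(A)$ like $\dim_T(A)$, using constructive supergales only. Define $\cDim_T(A)$ in the same way, with $\liminf$ in place of $\limsup$ in the definition of success.
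\end{definition}

On such a tree the supergale inequality reads $d(w)\ge2^{-s}\sum_ad(wa)$. It persists when $s$ increases, so rational exponents suffice. We may also raise $d(\lambda)$ to an integer, making the initial capital computable as in \cite{May}. The following argument is standard \cite{DISS,May02,AHLM}.

\begin{property}\label{pk}
Let $T$ be as above and let $s>0$ be rational. There is a constructive $s$-supergale $d_s$ with $d_s(w)\ge2^{s|w|-\K(w)}$. For every constructive $s$-supergale $d$, the strings with $d(w)\ge1$ satisfy $\K(w)\le s|w|+O(\log(|w|+2))$.
\end{property}

\begin{proof}
Take $d_s(w)=2^{s|w|}\sum_{v\in T,\,w\sqsubseteq v}2^{-\K(v)}$. For the second statement, the function $d(w)2^{-s|w|}(|w|+1)^{-2}$ is lower semicomputable and summable over $T$. By the coding theorem it is $O(2^{-\K(w)})$.
\end{proof}

\begin{theorem}\label{thcball}
Let $X$ be any separable metric space, and let $T=\N^*$ be the ball tree over $(q_i)$. For every nonempty $A\subseteq X$,
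\[
\cdim_T(A)=\sup_{x\in A}\dim(x).
\]
\end{theorem}

\begin{proof}
Let $s>s'>\sup_{x\in A}\dim(x)$ be rational, and let $x\in A\cap U_v$. For infinitely many $r$ there is an $i$ with $\K(i)\le s'r$ and $\rho(x,q_i)<2^{-r}$. Extend $v$ by copies of $i$ to a string $w$ of length $r$. Then $x\in U_w$ and $\K(w)\le s'r+\K(v)+O(\log r)$, so $d_s(w)$ can be made arbitrarily large. Thus $d_s$ satisfies $(*)$ and succeeds on $A$.

Conversely, if $\pi$ is an address of $x$, the last symbol of $\pi\upto n$ shows that $\K_n(x)\le\K(\pi\upto n)+O(1)$. If a constructive $s$-supergale is unbounded on $\pi$, Property \ref{pk} gives $\dim(x)\le s$.
\end{proof}

This theorem needs no computability of the metric. For partitions we assume that $X$ is \emph{computable}, meaning that $\rho(q_i,q_j)$ is computable uniformly in $i$ and $j$. We also assume that it is \emph{effectively totally bounded}, meaning that from $n$ one can compute finitely many indices $i$ whose balls $B(q_i,2^{-n})$ cover $X$.

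\begin{theorem}\label{thcpart}
Let $X$ be computable, effectively totally bounded and of metric order zero. Then $X$ has a faithful Borel filtration, on a decidable tree $T\subseteq\N^*$ with finite levels and $\ell(w)=2^{2-|w|}$, such that for every nonempty $A\subseteq X$,
\[
\cdim_T(A)=\sup_{x\in A}\dim(x),\qquad\cDim_T(A)=\sup_{x\in A}\Dim(x).
\]
\end{theorem}

\begin{proof}
We carry out the proof of Property \ref{psparse} effectively. Compute a finite $2^{-n-2}$-net from the dense sequence, and approximate its distances to within $2^{-n-3}$. Scan the net, keeping a point when its approximate distances to all previously kept points exceed $2^{-n-1}$. The kept points form a $2^{-n}$-net $F_n$. They are more than $2^{-n-2}$ apart, so $|F_n|\le N(X,2^{-n-2})$. The tree and the numbers $h_n,\delta_n,m_n,L_n$ are now computable. We choose the integers $a_i(z,q)$ computably for $z$ in the dense sequence.

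Let $\Omega$ be the event that no level fails, so that $\Pr(\Omega)\ge1/2$. The event that no level up to $n$ fails is a finite union of cylinders in the space of shifts, and this union can be computed from $n$. It differs from $\Omega$ by probability at most $2^{-n-1}$. Hence $\Pr(\Omega\cap I)$ is computable uniformly in the cylinder $I$. Fix the shifts one at a time, each time searching for a value that keeps this probability positive. Each failure depends on finitely many shifts, so the resulting computable sequence lies in $\Omega$. The lists $\Lambda_n(z)$ are then computable, and the filtration is faithful by the proof of Theorem \ref{thup}.

Let $r\ge m_n+1$, and let $i$ attain the minimum defining $\K_r(x)$. From $i$ and $n$ we can find $z\in F_{m_n}$ with $\rho(q_i,z)<\frac32\,2^{-m_n}$. Then $\rho(x,z)\le\delta_n$, so by \eqref{elist} the string $\pi_x\upto n$ is one of the at most $L_n$ members of $\Lambda_n(z)$. Together with \eqref{ecenter}, this gives
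\[
\K_{n-2}(x)-O(1)\le\K(\pi_x\upto n)\le\K_r(x)+O(\log L_n+\log n).
\]
Here $m_n=n+o(n)$ and $\log L_n=o(n)$. For the upper limit, take $r=m_n+1$. For the lower limit, given $r$, take the largest $n$ with $m_n+1\le r$. In both cases $n/r\to1$, so
\[
\liminf_n\frac{\K(\pi_x\upto n)}n=\dim(x),\qquad\limsup_n\frac{\K(\pi_x\upto n)}n=\Dim(x).
\]
Both equalities of the theorem now follow from Property \ref{pk}.
\end{proof}

\section{Further directions}

Over spaces of order $\alpha\in(0,\infty)$, the best bound that Borel filtrations can guarantee for sets of dimension at most $s$ lies between $(1+\alpha)s$ and $(1+\alpha)(s+\alpha)$. We have not determined the additive term. Outside convex sets, order zero is not necessary, since the partitions of any separable ultrametric space into balls are faithful. A description of all spaces with a faithful Borel filtration is still missing. We have also not treated general gauge families, or time bounds for the construction in Theorem \ref{thcpart}.

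\begin{thebibliography}{99}

\bibitem{AILT} S. Albeverio, G. Ivanenko, M. Lebid and G. Torbin. On the Hausdorff dimension faithfulness and the Cantor series expansion. arXiv:1305.6036.

\bibitem{AHLM} K. B. Athreya, J. M. Hitchcock, J. H. Lutz and E. Mayordomo. Effective strong dimension in algorithmic information and computational complexity. \emph{SIAM J. Comput.} 37 (2007).

\bibitem{Bus} C. Busch, D. Q. Chen, A. Filtser, D. Hathcock, D. E. Hershkowitz and R. Rajaraman. One tree to rule them all: poly-logarithmic universal Steiner tree. arXiv:2308.01199.

\bibitem{CG} E.-K. Chrontsios-Garitsis. Dimensions and metric dyadic cubes. arXiv:2501.15650.

\bibitem{Falc} K. Falconer. \emph{Fractal Geometry: Mathematical Foundations and Applications}. Wiley, 2003.

\bibitem{Fil} A. Filtser. Scattering and sparse partitions, and their applications. arXiv:2001.04447.

\bibitem{JLNRS} L. Jia, G. Lin, G. Noubir, R. Rajaraman and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. \emph{STOC} 2005.

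\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14 (1959).

\bibitem{DCC} J. H. Lutz. Dimension in complexity classes. \emph{SIAM J. Comput.} 32 (2003).

\bibitem{DISS} J. H. Lutz. The dimensions of individual strings and sequences. \emph{Inform. and Comput.} 187 (2003).

\bibitem{LLM} J. H. Lutz, N. Lutz and E. Mayordomo. Extending the reach of the point-to-set principle. arXiv:2004.07798.

\bibitem{May02} E. Mayordomo. A Kolmogorov complexity characterization of constructive Hausdorff dimension. \emph{Inform. Process. Lett.} 84 (2002).

\bibitem{May} E. Mayordomo. Effective Hausdorff dimension in general metric spaces. \emph{Theory Comput. Syst.} 62 (2018). arXiv:1404.0077.

\bibitem{MN} M. Mendel and A. Naor. Ultrametric subsets with large Hausdorff dimension. \emph{Invent. Math.} 192 (2013).

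\bibitem{MPX} G. L. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. \emph{SPAA} 2013.

\bibitem{MH} B. S. Mityagin and G. M. Henkin. Inequalities between $n$-diameters. \emph{Proceedings of the Seminar on Functional Analysis} 7, Voronezh, 1963.

\bibitem{Miy} K. Miyabe. Ball codes: a coding characterization of Hausdorff and packing dimensions. arXiv:2608.29561.

\bibitem{NPS} S. Nandakumar, S. Pulari and Akhil S. Point-to-set principle and constructive dimension faithfulness. arXiv:2403.08278.

\bibitem{VDPRV} J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe and N. V. Vinodchandran. Geometry of rounding: near optimal bounds and a new neighborhood Sperner's lemma. arXiv:2304.04837.

\bibitem{Zin} O. Zindulka. Mapping Borel sets onto balls and self-similar sets by Lipschitz and nearly Lipschitz maps. arXiv:1802.08095.

\end{thebibliography}

\end{document}
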